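\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RO}{\mathrm{RO}}
\newcommand{\CRO}{\mathrm{CRO}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{The complexity of probabilistic guarantees for multistage robust linear optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constraint sampling makes two-stage robust linear programs tractable by allowing a small probability of violation. We prove that this fails when the number of stages is part of the input, unless PSPACE $=$ BPP. It is PSPACE-hard to distinguish a robustly feasible program from one in which every nonanticipative policy is violated with probability exponentially close to one. This holds with continuous decisions, fixed recourse and independent stages. When the technology matrices are uncertain, it holds for every nondegenerate law on an interval. When only the right-hand sides are uncertain, it holds for the uniform law on Euclidean balls. For right-hand side uncertainty in a box, with iid nondegenerate coordinates and an inverse-polynomial tolerance, we obtain a dichotomy: the problem is PSPACE-hard if the law is carried by the two endpoints, and sampling solves it in quasi-polynomial time otherwise. For bounded densities, programs of quasi-polynomial size suffice without any tolerance.
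\end{abstract}

\section{Introduction}

Robust optimization asks for decisions that remain feasible for all values of some uncertain parameters. When later decisions may adjust to earlier observations, the problem is NP-hard already with two stages \cite{BGGN}. Constraint sampling \cite{CC,CG08} avoids this difficulty by asking for less. It returns a solution that costs no more than the robust optimum and is violated with probability at most $\epsilon$.

Maggioni, Bertocchi, Dabbene and Tempo \cite{MBDT} proposed to obtain such a guarantee for any number $H$ of stages, without decision rules, by attaching separate recourse variables, called certificates, to each sampled path. With two stages this gives a linear program of polynomial size. Their multistage sample size does not depend on $H$. However, their bound controls the probability that a new path admits no certificates, and those certificates may depend on the whole path. It does not provide a nonanticipative policy.

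The other available methods give up either efficiency or optimality. The sampled trees of \cite{MDP} grow exponentially with $H$, as do those of stochastic programming \cite{SN}. Decision rules of fixed complexity \cite{BC,GJN,VKR} lead to small programs, but their cost can exceed the robust optimum. The bounds for dual dynamic programming are polynomial in $H$ and exponential in the state dimension \cite{Lec,ZS}. This leaves the question behind \cite{MBDT}: is there any efficient method that keeps the two-stage guarantee over many stages?

Known hardness results do not settle it. Those of \cite{CFLS,GJOW,Pap} use discrete decisions, and the PSPACE-hardness proof of \cite{DS} uses probabilities that depend on the decisions. Hardness of the exact robust problem is not enough either. An infeasible instance may fail only on exponentially rare paths, which sampling is entitled to ignore.

In this paper, we answer the question in the negative, unless PSPACE $=$ BPP. Theorem~\ref{thm:hard} shows that allowing a violation probability as large as $1-2^{-s}$ leaves the problem PSPACE-hard, in three standard settings with fixed recourse and independent stages. One of them covers every nondegenerate law on an interval. Theorem~\ref{thm:eq} shows that, when coefficients may depend on past observations, linear equations alone produce the gap between violation probability zero and one. Theorem~\ref{thm:easy} locates a boundary of these results. For jointly convex constraints, box uncertainty and independent coordinates with second moments bounded away from one, a method with certificates has quasi-polynomial size.

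The hardness proofs start from the interactive proof for PSPACE \cite{LFKN,Shamir}, in the form given by Shen \cite{Shen}. Our contribution is to express its verifier by constraints that are linear in the decisions, and to extract its coins from smooth noise without losing convexity. The positive result uses the damping of high Fourier degrees by noise \cite{OD}, familiar from smoothed learning \cite{KST}, together with a martingale truncation in the spirit of \cite{Gundy}.

The paper is organized as follows. Section~\ref{sec:form} formulates the problem and states the main results. Section~\ref{sec:lower} gives a lower bound for polynomial decision rules. Section~\ref{sec:inv} applies the results to an inventory problem, and Section~\ref{sec:concl} concludes. The three theorems are proved in the appendices.

\section{Problem formulation}\label{sec:form}

\subsection{Notation}

The decision $x^1$ is taken first. For $t=1,\dots,H-1$, the parameter $\xi^t\in\Xi^t$ is observed and then $x^{t+1}\in\R^{n_{t+1}}$ is chosen. We write $\mathbf{x}^t=(x^1,\dots,x^t)$, $\Xi=\Xi^1\times\dots\times\Xi^{H-1}$ and $n=\sum_t n_t$. The scalar parameters, in order of observation, are $\xi_1,\dots,\xi_D$. A \emph{policy} is a Borel map $x$ in which $x^t$ depends only on $\xi^1,\dots,\xi^{t-1}$. It is \emph{robustly feasible} if it satisfies the constraints for all $\xi\in\Xi$. A law is \emph{nondegenerate} if it is not a point mass.

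\subsection{Multistage robust linear case}

We consider
\begin{equation}\label{eq:RO}
\begin{aligned}
\RO_H:=\inf_x\ &c^\top x^1\\
\text{s.t. }&W^1x^1\ge h^1,\\
&T^t(\xi^t)\,\mathbf{x}^t+W^{t+1}x^{t+1}\ge h^{t+1}(\xi^t),\qquad t=1,\dots,H-1,\quad\forall\xi\in\Xi,
\end{aligned}
\end{equation}
over policies with values in $[0,1]^n$. The data are rational. The technology matrix $T^t$ and the right-hand side $h^{t+1}$ are affine in the current parameter $\xi^t$, and the recourse matrices $W^t$ are fixed. A bound on the total cost can be included as a coordinate of $x^1$, and an equation is written as two inequalities. Copying past decisions forward gives the usual staircase form.

For a tolerance $\tau\ge0$, the \emph{violation probability} of a policy is
\[
\V_\tau(x):=\Pr\{\text{some row of \eqref{eq:RO} is violated by more than }\tau\}.
\]
A lower bound on $\V_\tau$ is also a lower bound on the usual violation probability $\V_0$. Our main result is the following.

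\begin{theorem}[multistage robust linear case]\label{thm:hard}
Let $\xi^1,\dots,\xi^{H-1}$ be iid, and fix one of the following settings.
\begin{itemize}
\item[(a)] Only the right-hand sides are uncertain, $\Xi^t=[-1,1]$, and the law is a fixed nondegenerate law on $\{-1,1\}$.
\item[(b)] Only the right-hand sides are uncertain, $\Xi^t$ is a Euclidean unit ball whose dimension is part of the input, and the law is uniform.
\item[(c)] Only the technology matrices are uncertain, $\Xi^t=[-1,1]$, and the law is any fixed nondegenerate law on $[-1,1]$.
\end{itemize}
From a quantified Boolean formula $\Phi$ and an integer $s\ge1$ in unary, one can compute in polynomial time an instance of \eqref{eq:RO} and a rational $\tau>0$ such that
\begin{align*}
\Phi\text{ true}&\ \Longrightarrow\ \text{some policy is robustly feasible},\\
\Phi\text{ false}&\ \Longrightarrow\ \V_\tau(x)\ge1-2^{-s}\text{ for every policy }x.
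\end{align*}
All coefficients have absolute value at most $2$. In (a) and (b), $1/\tau$ is polynomially bounded; in (c), it is exponentially large. In each setting, distinguishing the two conclusions, given the instance and $\tau$, is PSPACE-complete.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. In setting (c), the law may be smooth and supported on an arbitrarily short subinterval, while robust feasibility refers to all of $[-1,1]$.

To draw the consequence for sampling methods, we state their guarantee in a weak form, which does not even require the policy to be produced.

\begin{definition}
A randomized algorithm is \emph{$\epsilon$-reliable} if, given a feasible instance of \eqref{eq:RO} and $\tau>0$, it returns with probability at least $2/3$ a vector $\hat x^1$ such that $c^\top\hat x^1\le\RO_H$ and some policy $x$ with $x^1=\hat x^1$ has $\V_\tau(x)\le\epsilon$.
\end{definition}

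\begin{corollary}\label{cor:noalg}
Fix $\epsilon<1$ and one of the settings (a)--(c). If an $\epsilon$-reliable algorithm runs in polynomial time, then $\mathrm{PSPACE}=\mathrm{BPP}$. In (a) and (b), this remains true if the time may also be polynomial in $1/\tau$.
\end{corollary}

\begin{proof}
Take $2^{-s}<1-\epsilon$ in Theorem~\ref{thm:hard}. Introduce a first-stage variable $\gamma\in[0,1]$ and add $C\gamma$ to the left side of every row, with $C$ so large that $\gamma=1$ satisfies all rows. Minimize $\gamma$. If $\Phi$ is true, the optimum is $0$, so a correct output has $\hat\gamma=0$. If $\Phi$ is false, no policy with $\gamma=0$ has $\V_\tau\le\epsilon$, so a correct output has $\hat\gamma>0$.
\end{proof}

The corollary covers every way of choosing scenarios, certificates or basis functions that can be carried out in randomized polynomial time.

\subsection{Extension to systems of linear equations}

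The model of \cite{MBDT} lets the matrices depend on the whole observed history. In that model, inequalities are not needed, and the gap is the largest possible.

\begin{theorem}[linear equations]\label{thm:eq}
From a quantified Boolean formula $\Phi$ one can compute in polynomial time a system
\[
W^1x^1=h^1,\qquad T^t(\xi^1,\dots,\xi^t)\,\mathbf{x}^t+W^{t+1}x^{t+1}=0,\quad t=1,\dots,H-1,
\]
with scalar $\xi^t$, affine $T^t$ and unrestricted real decisions, with the following properties. If $\Phi$ is true, some policy solves the system for all $\xi\in\R^{H-1}$. If $\Phi$ is false, every policy violates the system with probability one, under every law of $\xi$ that has a density.
\end{theorem}

The proof is in Appendix~\ref{app:eq}.

\subsection{Multistage robust convex case with box uncertainty}

Theorem~\ref{thm:hard} does not cover right-hand side uncertainty in a box when the law charges the interior. We now show that this case behaves differently. Let $\Xi=[-1,1]^D$, let $K\subset\R^n\times\R^D$ be compact and convex, and set
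\[
\CRO_H:=\inf\{c^\top x^1:\ x\text{ is a policy and }(x(\xi),\xi)\in K\ \ \forall\xi\in\Xi\}.
\]
This includes \eqref{eq:RO} with constant $T^t$. Put $\nu=n+D+1$ and $\cK=\{\lambda(z,1):\lambda\ge0,\ z\in K\}\subset\R^\nu$.

A \emph{rule of degree $k$} is a policy whose coordinates are multilinear polynomials of degree at most $k$. Such a rule has $d\le n(D+1)^k$ coefficients. Given $\theta>0$, let $\zeta$ be $\xi$ with each coordinate clipped to $[-1+\theta,1-\theta]$. Draw iid copies $\zeta^{(1)},\dots,\zeta^{(N)}$ and put $\kappa=\lfloor\epsilon N/(4\nu)\rfloor$. The method has two steps.

\medskip\noindent\emph{Step 1.} Over rules $x$ of degree $k$ and certificates $u_1,\dots,u_N\in\cK$, solve the convex program
\begin{equation}\label{eq:SwC}
\min\ c^\top x^1\quad\text{s.t.}\quad\bigl(x(\zeta^{(i)}),\zeta^{(i)},1\bigr)+u_i-\frac1\kappa\sum_{l=1}^Nu_l\in\cK,\qquad i=1,\dots,N.
\end{equation}
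\emph{Step 2.} Retain the samples at which the solution of Step 1 satisfies $(x(\zeta^{(i)}),\zeta^{(i)})\in K$. Minimize $c^\top x^1$ over rules of degree $k$, subject to this inclusion at the retained samples. Return the minimizer $\hat x$ whose coefficient vector has least Euclidean norm.
\medskip

Step 1 is a conic analogue of a conditional value-at-risk constraint \cite{RU}. It selects the samples to discard, in the sense of \cite{CG11}. Step 2 is a sampled decision rule program as in \cite{BC,VKR}.

\begin{theorem}[convex case with box uncertainty]\label{thm:easy}
Assume that $\CRO_H$ is feasible and that $\xi_1,\dots,\xi_D$ are independent with $\E\xi_j^2\le\rho<1$. Let $\epsilon,\beta\in(0,1)$, $0<\theta\le(1-\rho)/4$, and
\[
k=\Bigl\lceil\frac{24}{1-\rho}\ln\frac{6\nu}{\theta\epsilon\beta}\Bigr\rceil,\qquad
N\ge\max\Bigl\{\frac{4\nu}{\epsilon},\ \frac{16}{\epsilon}\Bigl(d\ln N+\ln\frac2\beta\Bigr)\Bigr\}.
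\]
With probability at least $1-\beta$ over the samples, both steps have optimal solutions and
\[
c^\top\hat x^1\le\CRO_H,\qquad\Pr\{(\hat x(\zeta),\zeta)\notin K\}\le\epsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app:easy}. The bounds do not involve the diameter of $K$, and they require neither a strictly feasible policy nor relatively complete recourse.

\begin{corollary}[bounded densities]\label{cor:dens}
Assume that $\CRO_H$ is feasible and that the $\xi_j$ are independent with densities at most $L$. Put $\Lambda=\ln(6L\nu/(\epsilon\beta))$. Convex programs with $\exp(O(L\Lambda^2))$ variables and constraints give, with probability at least $1-\beta$, a rule of degree $O(L\Lambda)$ with $c^\top\hat x^1\le\CRO_H$ and $\Pr\{(\hat x(\xi),\xi)\notin K\}\le\epsilon$.
\end{corollary}

\begin{proof}
We have $1-\E\xi_j^2\ge\E(1-|\xi_j|)\ge1/(4L)$. Apply Theorem~\ref{thm:easy} with $\rho=1-1/(4L)$, $\theta=\epsilon/(16LD)$ and violation level $\epsilon/2$, and note that $\Pr\{\zeta\ne\xi\}\le2LD\theta\le\epsilon/2$.
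\end{proof}

\begin{corollary}[dichotomy]\label{cor:dich}
Fix $\epsilon\in(0,1)$ and a nondegenerate law $\mu$ on $[-1,1]$. Consider \eqref{eq:RO} with right-hand side uncertainty in a box and iid coordinates of law $\mu$. Suppose that $1/\tau$ and the coefficients of $\xi$ are polynomially bounded in the input size.
\begin{itemize}
\item[(i)] If $\mu(\{-1,1\})=1$, computing an $\epsilon$-reliable output is PSPACE-hard.
\item[(ii)] Otherwise, an $\epsilon$-reliable algorithm with access to samples of $\mu$ runs in quasi-polynomial time, and it also returns the policy.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is the reduction of Corollary~\ref{cor:noalg} in setting (a). In (ii), $\rho=\E\xi_1^2$ is a constant smaller than one. Round every coordinate toward zero to a multiple of a rational $\theta$, which does not increase its second moment, and apply Theorem~\ref{thm:easy} to the rounded law with $\beta=1/3$. Rounding and clipping move each coordinate by at most $2\theta$. For an inverse-polynomial $\theta$, they therefore change every row by at most $\tau$. Both steps are rational linear or convex quadratic programs of quasi-polynomial size. The policy is $\hat x(\zeta)$, projected onto $[0,1]^n$.
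\end{proof}

Thus, for right-hand side uncertainty with the uniform law, boxes admit a quasi-polynomial method, whereas products of balls are PSPACE-hard.

\section{Lower bounds for polynomial decision rules}\label{sec:lower}

For the uniform law, the logarithmic degree in Corollary~\ref{cor:dens} is necessary, both in $1/\epsilon$ and in the size of the problem.

\begin{proposition}
Let $g\ge1$ and let $\ell$ be a positive multiple of $50$. There is a robustly feasible linear problem with right-hand side uncertainty, $g$ scalar decisions and $\Xi=[-1,1]^{g\ell}$, in which every rule of degree $\ell/50$ is violated with probability at least $1-(1-8^{-\ell})^g$ under the uniform law.
\end{proposition}

\begin{proof}
A greedy choice and Hoeffding's inequality give a set $\mathcal{C}\subset\{-1,1\}^\ell$ of at least $e^{\ell/8}$ points with pairwise Hamming distances at least $\ell/4$. The multilinear polynomials of degree at most $\ell/50$ form a space of dimension at most $(50e)^{\ell/50}<e^{\ell/8}$. Hence some nonzero $\psi\in\R^{\mathcal{C}}$ is orthogonal to all their restrictions to $\mathcal{C}$. Put $f(v)=1$ if $\psi(v)\ge0$ and $f(v)=-1$ otherwise. After observing $\xi^t\in[-1,1]^\ell$, one must choose $y\in[-1,1]$ with
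\[
f(v)\,y\ge1-\tfrac4\ell\|\xi^t-v\|_1\qquad\forall v\in\mathcal{C}.
\]
The right sides are affine on the box. Each is at most $1$, and any two have a nonpositive sum. So a feasible $y$ always exists.

Condition on the past, and write $\xi^t=(v_iw_i)_i$ with uniform signs $v$ and an independent $w$ uniform on $[0,1]^\ell$. Fix $w\in(3/4,1]^\ell$. If the rule were feasible for every $v\in\mathcal{C}$, then $f(v)y(v)>0$ on $\mathcal{C}$, contradicting $\sum_v\psi(v)y(v)=0$. The conditional violation probability is therefore at least $4^{-\ell}2^{-\ell}$. Repeat this for $g$ periods.
\end{proof}

\section{Example: inventory management with cumulative orders}\label{sec:inv}

In the inventory problem of \cite{MBDT}, demand lies in a box and enters only the right-hand sides. Consider it with bounded decisions and any number of products coupled by linear capacity constraints.

For independent uniform demands, Corollary~\ref{cor:dens} gives a nonanticipative ordering policy that, with probability at least $1-\epsilon$, meets all constraints and costs no more than the robust optimum. For independent integer demands whose normalized second moments are bounded away from one, Theorem~\ref{thm:easy} gives the same conclusion up to a tolerance. If a random fraction of the stock perishes in each period, the uncertainty moves into the technology matrices. Theorem~\ref{thm:hard}(c) then shows that, unless $\mathrm{PSPACE}=\mathrm{BPP}$, a polynomial method must use more structure than linearity, fixed recourse and independence.

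\section{Conclusions}\label{sec:concl}

The guarantee that sampling provides for two stages is PSPACE-hard to obtain over many stages, even with fixed recourse, independent stages and a violation probability close to one. Jointly convex problems over a box, with independent coordinates of bounded density, form an exception of quasi-polynomial size.

The results are asymptotic, and the reductions let the state dimension grow with the horizon. Two questions are left open. The first is whether the quasi-polynomial bound can be made polynomial. The second is whether the tolerance in Corollary~\ref{cor:dich}(ii) can be removed for laws that have both endpoint atoms and interior mass.

\appendix

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We first turn $\Phi$ into a game with polynomially many states, and then into a flow problem. The three settings differ only in how the coins of the game are produced.

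\subsection{Arithmetization}\label{app:arith}

This construction is from \cite{Shamir,Shen}. We may assume that $\Phi$ is a prenex formula in variables $z_1,\dots,z_p$, whose matrix is a CNF in which each variable occurs at most five times. Indeed, one can replace the occurrences of a variable by innermost existential copies, joined to it by a chain of equivalences.

Put $M=p(p+1)$. Represent literals by $z_i$ and $1-z_i$, and let
\[
g_M(z)=\prod_{\text{clauses}}\Bigl(1-\prod_{\text{literals }l\text{ of the clause}}(1-l)\Bigr).
\]
For $k=M,\dots,1$, we obtain $g_{k-1}$ from $g_k$ by an operation on one variable $i=i(k)$. Write $\phi(t)$ for $g_k(r)$ with $r_i$ replaced by $t$. The three operations are
\begin{equation}\label{eq:ops}
g_{k-1}(r)=
\begin{cases}
(1-r_i)\phi(0)+r_i\phi(1)&\text{(linearization)},\\
\phi(0)\phi(1)&(\forall),\\
\phi(0)+\phi(1)-\phi(0)\phi(1)&(\exists).
\end{cases}
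\end{equation}
We linearize all $p$ variables, apply the innermost remaining quantifier, and repeat. Every $g_k$ has integer coefficients and degree at most five in each variable. Linearization preserves values at Boolean points. So $g_0$ is the constant $1$ if $\Phi$ is true, and $0$ otherwise.

\subsection{A game with few states}

A \emph{layered game} has vertex set $\{0,\dots,J\}\times Q$, a start vertex at level $0$, and a set of accepting vertices at level $J$. It uses coins $\omega_1,\dots,\omega_m\in\{0,1\}$. The edges from level $t-1$ to level $t$ form layer $t$, which is of one of two kinds.
\begin{itemize}
\item In a \emph{move}, each vertex has between $1$ and $|Q|$ outgoing edges with distinct ends, and the player chooses one.
\item In a \emph{read} of a prescribed coin $\omega_j$, each vertex has two outgoing edges labelled $0$ and $1$, and the one labelled $\omega_j$ must be taken.
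\end{itemize}
A coin may be read many times. The coins are numbered in order of first reading. \emph{Phase} $j$ runs from the first reading of $\omega_j$ to just before that of $\omega_{j+1}$, and phase $0$ precedes all readings.

A filtration $(\mathcal{F}_j)_{j=0}^m$ is \emph{admissible} if each $\omega_j$ is $\mathcal{F}_j$-measurable and independent of $\mathcal{F}_{j-1}$. Choices are \emph{adapted} if those of phase $j$ are $\mathcal{F}_j$-measurable.

\begin{lemma}\label{lem:game}
Fix a nondegenerate law for the coins. From $\Phi$ one can build a layered game in polynomial time with the following properties. If $\Phi$ is true, a strategy that uses only the coins already read wins for all coin values. If $\Phi$ is false, every strategy adapted to an admissible filtration wins with probability at most $1/16$.
\end{lemma}

\begin{proof}
Let $\pi<1$ bound the probability of either coin value. Choose $\ell_0=O(\log M)$ with $5M\pi^{\ell_0}\le1/16$, and a prime $q\in[2^{\ell_0},2^{\ell_0+1}]$. We run the protocol of \cite{Shen} over $\mathbb{F}_q$, starting from the point $r=0$ and the claim $a=1$.

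In round $k=1,\dots,M$, the player chooses a polynomial $P$ of degree at most five. It is checked that $a$ equals the right side of \eqref{eq:ops} with $P$ in place of $\phi$. Then $\ell_0$ new coins are read as the binary digits of a number $w$, and we set $r_i\leftarrow w$ and $a\leftarrow P(w)$. After round $M$, it is checked that $a=g_M(r)$. The player wins if all checks pass.

If $\Phi$ is true, the choice $P=\phi$ always wins. If $\Phi$ is false, the initial claim differs from $g_0$. Whenever $a\ne g_{k-1}(r)$ and the check passes, we have $P\ne\phi$, so $P(w)=\phi(w)$ has conditional probability at most $5\pi^{\ell_0}$. The player can win only if this happens in some round.

It remains to count states. The point $r$ need not be stored. At any given round, each of its coordinates is either $0$ or a prescribed block of $\ell_0$ coins, which can be read again. The state consists of $a$, the six coefficients of $P$, a register for assembling one coordinate, two registers for the products in $g_M$, and a flag for failed checks. So $|Q|=2q^{10}$ is polynomial, and so is $J$. Deterministic updates are moves with a single outgoing edge.
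\end{proof}

\subsection{The flow problem}

For $y\in[0,1]^m$, let $F(y)$ be the following system in nonnegative edge variables $f_e$:
\begin{itemize}
\item at every vertex below level $J$, outflow equals inflow, where the inflow at level $0$ is $1$ at the start vertex and $0$ elsewhere;
\item in every layer that reads $\omega_j$, the edges labelled $1$ carry at most $y_j$ in total, and those labelled $0$ carry at most $1-y_j$;
\item the total flow into nonaccepting vertices of level $J$ is at most $0$.
\end{itemize}
Each row has at most $4|Q|$ terms, with coefficients $\pm1$. Put $\tau_0=1/(8J^2|Q|)$.

\begin{lemma}\label{lem:flow}
If $\Phi$ is true, then $F(y)$ has a solution with $f_e\le1$ for every $y\in[0,1]^m$, in which the flows of phase $j$ are polynomials in $y_1,\dots,y_j$. If $\Phi$ is false, any nonnegative flows adapted to an admissible filtration satisfy $F(\omega)$ within $\tau_0$ with probability at most $1/8$.
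\end{lemma}

\begin{proof}
Let $\Phi$ be true. Play the winning strategy against independent coins with means $y_j$, and let $f_e$ be the probability that $e$ is used. These flows have the stated properties.

Let $\Phi$ be false. Using independent randomness, which we add to $\mathcal{F}_0$, run a walk from the start vertex. At each vertex it takes an outgoing edge with probability proportional to $f_e$, ignoring the labels; if the outflow is zero, it takes the first edge. A player can follow this walk until it takes a wrong label, and play arbitrarily afterwards. This strategy is adapted, and it wins whenever the walk has only correct labels and ends in an accepting vertex.

Condition on coins and flows that satisfy $F(\omega)$ within $\tau_0$. Let $f'_e$ be the probability that the walk uses $e$, and let $\Delta_t$ be the sum of $|f'_e-f_e|$ over layer $t$, with $\Delta_0=0$. Summing over the vertices $v$ of level $t-1$ gives
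\[
\Delta_t=\sum_v|\mathrm{in}_{f'}(v)-\mathrm{out}_f(v)|\le\Delta_{t-1}+|Q|\tau_0 .
\]
So a wrong label in a given layer has probability at most $(J|Q|+1)\tau_0$, and so does a nonaccepting end. The total is at most $(J+1)(J|Q|+1)\tau_0\le1/2$. The player therefore wins with conditional probability at least $1/2$, and Lemma~\ref{lem:game} gives the bound $1/8$.
\end{proof}

\subsection{The three settings}

It suffices to build an instance that is robustly feasible if $\Phi$ is true, and has $\V_\tau\ge1/2$ for every policy otherwise. Indeed, place $s$ independent copies one after another. If $\Phi$ is false, each is satisfied within $\tau$ with conditional probability at most $1/2$, given the earlier ones.

\paragraph{Setting (a).}
After period $j$, impose $y_j=(1+\xi^j)/2$ and choose the flows of phase $j$, subject to $F(y)$. If $\Phi$ is true, Lemma~\ref{lem:flow} gives robust feasibility on the whole box. If $\Phi$ is false, apply the lemma with $\omega_j=(1+\xi^j)/2$ and take $\tau=\tau_0/2$.

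\paragraph{Setting (b).}
Use the game for fair coins. Put $\alpha=1/(32m)$, let the ball have dimension $R=\lceil160m/(\alpha^2\tau_0)\rceil$, and take $\tau=R^{-2}\le\tau_0/2$. We run $R$ copies of the flow problem in parallel. Copy $i$ has the coins $\omega_{ji}=\mathbf{1}\{\xi^j_i\ge0\}$, which are fair and admissible for the natural filtration.

After period $j$, choose $y_{ji},w_{ji}\in[0,1]$ subject to
\begin{equation}\label{eq:ball}
\sum_{i=1}^Rw_{ji}\le1,\qquad w_{ji}\ge2a\xi^j_i-a^2y_{ji},\qquad w_{ji}\ge-2a\xi^j_i-a^2(1-y_{ji}),
\end{equation}
for all $i$ and all $a\in\{1/R,2/R,\dots,1\}$. At the same time, choose the flows of phase $j$ in copy $i$, subject to $F(y_{1i},\dots,y_{mi})$. The choice $y_{ji}=\omega_{ji}$, $w_{ji}=(\xi^j_i)^2$ satisfies \eqref{eq:ball} on the whole ball. So the instance is robustly feasible if $\Phi$ is true.

Let $\Phi$ be false, and suppose that \eqref{eq:ball} holds within $\tau$. Put $e_{ji}=|y_{ji}-\omega_{ji}|$. Using the smallest grid value $a\ge|\xi^j_i|$, we get
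\[
w_{ji}\ge(\xi^j_i)^2-(a-|\xi^j_i|)^2+a^2e_{ji}-\tau\ge(\xi^j_i)^2(1+e_{ji})-2R^{-2}.
\]
Hence $\sum_i(\xi^j_i)^2e_{ji}\le1-\|\xi^j\|^2+3/R$. The number of indices $i$ with $e_{ji}>\tau_0/2$ is therefore at most
\[
Z_j:=\#\{i:|\xi^j_i|\le\alpha/\sqrt R\}+\frac{2R}{\alpha^2\tau_0}\Bigl(1-\|\xi^j\|^2+\frac3R\Bigr).
\]
For the uniform law on the ball, each coordinate has density at most $\sqrt R$, and $\E(1-\|\xi^j\|^2)=2/(R+2)$. Thus
\[
\E\sum_jZ_j\le2\alpha mR+\frac{10m}{\alpha^2\tau_0}\le\frac R8 .
\]

Call a copy \emph{good} if it satisfies the flow problem for its true coins within $\tau_0$. By Lemma~\ref{lem:flow}, the expected number of good copies is at most $R/8$. If all constraints hold within $\tau$, then every copy with $e_{ji}\le\tau_0/2$ for all $j$ is good. In that case, either $\sum_jZ_j\ge R/2$ or at least $R/2$ copies are good. By Markov's inequality, each alternative has probability at most $1/4$. So $\V_\tau\ge1/2$.

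\paragraph{Setting (c).}
Use the game for fair coins. Coin $j$ is produced by $2\ell$ consecutive periods. Let $A_j$ be the product of the factors $(2+\xi^t)/6\in[1/6,1/2]$ over the first $\ell$ of them, and let $B_j$ be the product over the last $\ell$. Put
\[
\bar y_j=\frac{A_j}{A_j+B_j},\qquad S_j=\prod_{i\le j}(A_i+B_i)\in[6^{-\ell m},1].
\]
Let $\omega_j=1$ if $A_j>B_j$ and $\omega_j=0$ if $A_j<B_j$, with ties broken by an independent fair bit. By symmetry these coins are fair. They are admissible for the filtration generated by the blocks and the tie-breaking bits.

The variable $\ln(A_j/B_j)$ is a sum of $\ell$ iid bounded, symmetric, nondegenerate terms, and $|\bar y_j-\omega_j|\le\exp(-|\ln(A_j/B_j)|)$. By the Berry--Esseen theorem, for a constant $C$ depending only on the law,
\[
\Pr\{|\bar y_j-\omega_j|>\tau_0/2\}\le C\ln(2/\tau_0)/\sqrt\ell .
\]
Choose a polynomially bounded $\ell$ that makes this at most $1/(4m)$.

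We implement $F(\bar y)$ in homogeneous coordinates, which avoids the division. After phase $j$, the program holds a vector $v_j$. It consists of a scale coordinate $\lambda$, coordinates $y_1,\dots,y_j$, and the flows of phases $0,\dots,j$. In $v_0$ we impose $\lambda=1$.

During block $j$, two chains of equations of the form
\[
v^{\rm new}=\tfrac16(2+\xi^t)\,v^{\rm old}
\]
compute $A_jv_{j-1}$ and $B_jv_{j-1}$. Here $\xi^t$ multiplies only decisions taken before it is observed, so the recourse is fixed. The old coordinates of $v_j$ are set equal to the sum of these two vectors. The new coordinate $y_j$ is set equal to the scale coordinate of $A_jv_{j-1}$. For every $j\ge0$, the flows of phase $j$ are chosen subject to the rows of $F$ for that phase, written in the coordinates of $v_j$ with the constant $1$ replaced by $\lambda$.

If $\Phi$ is true, let $f$ solve $F(\bar y)$ as in Lemma~\ref{lem:flow}, and let $v_j$ consist of the corresponding coordinates of $S_j(1,\bar y,f)$. This policy has values in $[0,1]$ and is feasible for every $\xi$.

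Let $\Phi$ be false, and take $\tau=\tau_06^{-\ell m}/(50m|Q|)$. For any policy and any edge $e$ of phase $j$, define $f_e$ as the corresponding coordinate of $v_j/S_j$. These flows are nonnegative and adapted. Suppose that all constraints hold within $\tau$. Each chain accumulates an error of at most $2\tau$, because its factors are at most $1/2$. Since $A_j+B_j\le1$, induction shows that every coordinate of $v_j$ is within $(5j+1)\tau\le6m\tau$ of the corresponding coordinate of $S_j(1,\bar y,f)$. So $f$ satisfies $F(\bar y)$ within
\[
6^{\ell m}(1+24m|Q|)\tau\le\tau_0/2 .
\]
Outside an event of probability $1/4$, it then satisfies $F(\omega)$ within $\tau_0$. Lemma~\ref{lem:flow} gives $1-\V_\tau\le1/4+1/8\le1/2$.

\paragraph{Membership in PSPACE.}
Choose a dyadic grid with polynomially many bits, so fine that rounding $x$ or $\xi$ toward zero changes every row by at most $\tau/2$. Such rounding preserves the boxes and the balls. Consider the alternating game on grid points in which the decision maker wins if all rows hold within $\tau/2$. It can be evaluated in polynomial space by depth-first search. A robustly feasible policy, once rounded, wins this game. Conversely, a winning strategy applied to rounded observations is a policy with $\V_\tau=0$. The game therefore separates the two cases. \qed

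\section{Proof of Theorem \ref{thm:eq}}\label{app:eq}

We use the polynomials of Section~\ref{app:arith} over $\R$. The checks in \eqref{eq:ops} multiply two values supplied by the player. To remove these products, we replace a claimed value by a pair $(a,b)$, which stands for the claim $b=a\,g_k(r)$. Initially $r=0$ and $a=b=1$.

In round $k$, the decisions are the coefficients of two polynomials $P,G$ of degree at most five. According to the operation in \eqref{eq:ops}, we impose
\begin{equation}\label{eq:lin}
b=(1-r_i)P(0)+r_iP(1),\qquad b=G(1),\qquad\text{or}\qquad b=P(0)+P(1)-G(1).
\end{equation}
Two new scalars $w,w'$ are then observed, and we set
\[
r_i\leftarrow w,\qquad a\leftarrow a+w'P(0),\qquad b\leftarrow P(w)+w'G(w).
\]
After round $M$ we impose $b=a\,g_M(r)$.

All these relations are linear in the decisions. By Horner's rule and the product form of $g_M$, they split into polynomially many equations. Each of them either has constant coefficients or has the form $y'=\xi^jy$, with $\xi^j$ already observed. We put each such $y'$ in a new stage, inserting periods whose observations are ignored. The system then has the required form.

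Let $\phi$ and $a$ refer to the beginning of round $k$. After the round, the defect $b-a\,g_k(r)$ equals
\begin{equation}\label{eq:defect}
(P-a\phi)(w)+w'\,(G-P(0)\phi)(w).
\end{equation}
For $P=a\phi$ and $G=P(0)\phi$, this vanishes identically, and \eqref{eq:lin} says exactly that $b=a\,g_{k-1}(r)$ before the round. If $\Phi$ is true, the initial defect is zero, so these choices solve the system for every $\xi$.

If $\Phi$ is false, the initial defect is $1$. Suppose that the defect before a round is nonzero and \eqref{eq:lin} holds. Then $P-a\phi$ and $G-P(0)\phi$ cannot both be zero. So \eqref{eq:defect} is a nonzero polynomial in $(w,w')$, determined by the past. It is almost surely nonzero, because the conditional law of $(w,w')$ has a density. By induction, almost surely either an earlier equation fails or the last one does. \qed

\section{Proof of Theorem \ref{thm:easy}}\label{app:easy}

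Write $u\preceq u'$ if $u'-u\in\cK$, and put $\eta=\theta/2$. The first lemma constructs a rule of low degree with a small error, measured in a norm adapted to $K$.

\begin{lemma}\label{lem:rule}
There are a point $z_0\in K$, a subspace $Z$ with a Euclidean norm $|\cdot|$, and a rule $x$ of degree $k$ with $c^\top x^1\le\CRO_H$, such that $z_0+v\in K$ for all $v\in Z$ with $|v|\le1$, and
\[
(x(\zeta),\zeta)=(1-\eta)(\bar z+e)+\eta z_0,\qquad\bar z\in K,\quad e\in Z,\quad\E|e|\le\frac{\eta\epsilon\beta}{32\nu}.
\]
Here $\bar z$ and $e$ are functions of $\zeta$.
\end{lemma}

\begin{proof}
Let $m_j=\E\zeta_j$, and let $\sigma_j\in\{-1,1\}$ be independent with means $m_j$. Since $m_j^2\le\rho$, each sign has probability at least $(1-\rho)/4\ge\theta$. Put $\chi_j(t)=(t-m_j)/(1-m_j^2)^{1/2}$. Let $x^*$ be optimal for the problem restricted to the vertices of $\Xi$. It exists by compactness, and its cost is at most $\CRO_H$. Set
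\[
z_0=\E(x^*(\sigma),\sigma),\qquad Y=(x^*(\sigma),\sigma)-z_0,
\]
and let $Z$ be the span of the values of $Y$.

\emph{The norm.} Equip the dual of $Z$ with the norm $\varphi\mapsto\E|\varphi(Y)|$. Auerbach's lemma gives dual bases $(\varphi_i)$ and $(v_i)$ with $\E|\varphi_i(Y)|=1$ and $|\varphi(v_i)|\le\E|\varphi(Y)|$ for all $\varphi$. Since $\E Y=0$, we have $\E|\varphi(Y)|\le2\max\varphi(Y)$. So $\pm v_i/2$ lie in the convex hull of the values of $Y$, which is contained in $K-z_0$. Define $|v|=2(\nu\sum_i\varphi_i(v)^2)^{1/2}$. If $|v|\le1$, then $\sum_i|\varphi_i(v)|\le1/2$, so $z_0+v\in K$. Moreover, $\E|Y|\le R:=2\nu^{3/2}$.

\emph{Stopping.} Let $Y_j=\E[Y\mid\sigma_1,\dots,\sigma_j]$, which lies in $K-z_0$, and let $B>0$. Let $j^*$ be the first $j\in\{0,\dots,D-1\}$ at which one of the two possible values of $Y_{j+1}$ has norm above $B$. Put $j^*=D$ if there is none. Then $j^*$ is a stopping time, and $X:=Y_{j^*}$ satisfies $|X|\le B$ and $\E|X|^2\le B\,\E|X|\le BR$. By Doob's inequality,
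\[
\theta\Pr\{j^*<D\}\le\Pr\{\max_j|Y_j|>B\}\le R/B .
\]
After $j^*$ we continue affinely. Put
\[
a_j=\E[Y\chi_j(\sigma_j)],\qquad U=\sum_{j=1}^D\mathbf{1}\{j^*<j\}\,\chi_j(\sigma_j)\,a_j .
\]
We have $|\chi_j(\sigma_j)|\le\theta^{-1/2}$, hence $|a_j|\le R\theta^{-1/2}$. The summands of $U$ are martingale differences, so $\E|U|^2\le DR^3/(\theta^2B)$.

The uncertainty component of $a_j$ is $(1-m_j^2)^{1/2}$ times the $j$th unit vector. The uncertainty component of $X+U$ is therefore exactly $\sigma-m$. Suppose next that a decision coordinate may depend only on $\sigma_1,\dots,\sigma_l$. In that coordinate, $X=Y_{\min(j^*,l)}$, and $a_j=0$ for $j>l$. So $X+U$ is nonanticipative, and its first-stage coordinates vanish.

\emph{Truncation.} Identify functions of $\sigma$ with multilinear polynomials, and expand them in the orthonormal basis $\chi_S=\prod_{j\in S}\chi_j$. Superscripts $\le k$ and $>k$ denote the corresponding parts of this expansion. Let $\zeta'=(\zeta-\eta m)/(1-\eta)$. Then $\zeta'\in\Xi$ and $\E\chi_j(\zeta'_j)=0$. Also
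\[
\E\chi_j(\zeta'_j)^2=\frac{\E\zeta_j^2-m_j^2}{(1-m_j^2)(1-\eta)^2}\le\frac{\rho}{1-\theta}\le\rho':=\frac{1+\rho}2 .
\]
By independence, the variables $\chi_S(\zeta')$ are orthogonal, with second moments at most $\rho'^{|S|}$.

The vector $z_0+(1-\eta)(X+U)^{\le k}(\zeta')$ has uncertainty component $\zeta$. Its decision component is a rule $x(\zeta)$ of degree $k$, with the same first-stage decision as $x^*$. The required decomposition holds with
\[
\bar z=z_0+X(\zeta'),\qquad e=U^{\le k}(\zeta')-X^{>k}(\zeta').
\]
Here $\bar z\in K$, because the value of a multilinear polynomial in the box is a convex combination of its values at the vertices. Finally, take $B=R\sqrt D/(\theta\rho'^{k/2})$. Since $\rho'^{k/2}\le\exp(-(1-\rho)k/4)$,
\[
\E|e|^2\le\frac{DR^3}{\theta^2B}+\rho'^kBR=\frac{2\sqrt DR^2}{\theta}\rho'^{k/2}
\le\frac{8\nu^4}{\theta}\Bigl(\frac{\theta\epsilon\beta}{6\nu}\Bigr)^6\le\Bigl(\frac{\theta\epsilon\beta}{64\nu}\Bigr)^2 .\qedhere
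\]
\end{proof}

The second lemma is a Markov inequality for cones. Its proof uses bases of maximal volume, as in \cite{AK}.

\begin{lemma}\label{lem:cone}
If $u_1,\dots,u_N\in\cK$, then $\kappa u_i\preceq\sum_lu_l$ for all but at most $\nu\kappa$ indices $i$.
\end{lemma}

\begin{proof}
Repeat the following $\kappa$ times. Among the remaining vectors, remove a basis of their span with maximal absolute determinant. At most $\nu\kappa$ vectors are removed. By Cramer's rule, a vector $u_i$ that is never removed has coefficients in $[-1,1]$ in each of these bases. So $u_i$ is $\preceq$ the sum of each basis. Add the $\kappa$ inequalities.
\end{proof}

\emph{Cost.} Take the rule of Lemma~\ref{lem:rule}, with error $e_i$ at sample $i$, and put
\[
u_i=(1-\eta)\bigl(|e_i|z_0-e_i,\ |e_i|\bigr).
\]
Since $K$ contains the unit ball of $Z$ around $z_0$, we have
\[
0\preceq u_i\preceq2|e_i|(z_0,1),\qquad\bigl(x(\zeta^{(i)}),\zeta^{(i)},1\bigr)+u_i\succeq\eta(z_0,1).
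\]
This choice is therefore feasible in \eqref{eq:SwC} whenever $2\sum_i|e_i|\le\kappa\eta$. As $\kappa\ge\epsilon N/(8\nu)$, Markov's inequality shows that this fails with probability at most $\beta/2$.

When \eqref{eq:SwC} is feasible, its minimum is attained. Indeed, summing the last coordinates of its constraints bounds the certificates, because $\kappa<N$. The certificates and the sampled values of the rule then range over a compact set.

By Lemma~\ref{lem:cone}, every feasible point of \eqref{eq:SwC} satisfies $(x(\zeta^{(i)}),\zeta^{(i)})\in K$ for all but $\nu\kappa\le\epsilon N/4$ samples. The solution of Step 1 is feasible in Step 2. Thus, with probability at least $1-\beta/2$, the rule $\hat x$ costs at most $\CRO_H$ and violates at most $\epsilon N/4$ samples.

\emph{Violation.} We use the standard compression argument \cite{FW}. Order coefficient vectors first by cost and then by norm. For a nonempty set $I$ of samples with jointly feasible constraints, let $x_I$ be the least rule that satisfies them. It exists and is unique, by compactness of $K$ and strict convexity of the squared norm.

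The rules strictly smaller than $\hat x$ form a convex subset of $\R^d$ that misses the intersection of the retained constraints. By Helly's theorem, it misses the intersection of at most $d$ of them. Hence $\hat x=x_I$ for some $I$ with $1\le|I|\le d$.

There are at most $N^d$ such sets. Fix one and condition on its samples. At least $N-d\ge N/2$ independent samples remain. If $x_I$ has violation probability above $\epsilon$, Chernoff's bound shows that it violates at most $\epsilon N/4$ of them with probability at most $e^{-\epsilon N/16}$. Since $N^de^{-\epsilon N/16}\le\beta/2$, the theorem follows. \qed

\end{document}
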